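\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\SFT}{SFT}

\title{A Two-Round Sparse FFT with Optimal Sampling Complexity\\ for Functions with Long Frequency Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ be a power of two, and let $f$ be a trigonometric polynomial of bandwidth $N$ whose energy lies mostly in $n$ unknown blocks of $B$ consecutive frequencies. We present a randomized sparse Fourier transform for block lengths $B\ge\log^CN$. For fixed $\eps$ and $c$, it reads $\OO(nB)$ of the $N$ equispaced samples of $f$ and uses $nB\log^{\OO(1)}N$ arithmetic operations. With probability at least $4/5$, its $\ell^2$ error is at most $1+\eps$ times that of the best $n$-block approximation, plus $N^{-c}\|f\|_2$. Earlier methods with this guarantee need at least order $nB\log N$ samples, which is no better than ignoring the blocks. The samples are requested in two rounds, and the second contains only $n\log^{\OO(1)}N$ of them. The sample count is optimal up to a constant factor, and one round cannot achieve it when $nB=o(N)$.
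\end{abstract}

\section{Introduction}

We study how many samples are needed to recover, stably and in sublinear time, a periodic function of the form
\begin{equation}\label{eq:model}
f(t)\approx\sum_{j=1}^n\sum_{b=0}^{B-1}x_{\omega_j+b}\,e^{2\pi i(\omega_j+b)t/N}
\end{equation}
when the block positions $\omega_1,\dots,\omega_n$ are unknown. Such a function has $k=nB$ significant Fourier coefficients. If the positions are known, $\OO(k)$ samples suffice. If they are unknown, a general Sparse Fourier Transform (SFT) needs $\OO(k\log N)$ samples. The main result of this paper is that, for blocks of at least polylogarithmic length, not knowing the positions costs only a constant factor in samples. This holds for arbitrary noise and all polynomially bounded signal-to-noise ratios, and it requires just one adaptive step.

\subsection{Related Work: Sparse Fourier Transforms}

For unstructured $k$-sparse spectra, randomized SFTs achieve an $\ell^2/\ell^2$ error guarantee in $k\log^{\OO(1)}N$ time \cite{GMS,HIKP}. The sampling complexity was reduced to $\OO(k\log N)$ in \cite{IK}, and Kapralov \cite{Kap} obtained this bound in sublinear time. These results assume a polynomially bounded signal-to-noise ratio (SNR), or allow a polynomially small additive error, as we do. Even adaptive algorithms need $\Omega(k\log(N/k)/\log\log N)$ samples in the unstructured case \cite{HIKP}. Kapralov also showed that the coefficients on a \emph{given} set of $k$ frequencies can be estimated from $\OO(k)$ samples. Randomization is necessary for $\ell^2/\ell^2$ guarantees from $o(N)$ samples \cite{CDD}.

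\subsection{Functions with Block Structured Frequency Support}

The model \eqref{eq:model} is the periodic form of blind multiband sampling, where exact recovery without noise is possible at twice the Landau rate \cite{FB,ME}. See \cite{CCSW} for recent work on noisy multiband signals with off-grid frequencies. With Gaussian measurements in place of samples, $\OO(nB+n\log N)$ measurements allow stable recovery \cite{BCDH}.

A deterministic SFT for one block appears in \cite{PW}. Bittens, Zhang and Iwen \cite{BZI} treat any number of blocks deterministically, with $Bn^2\log^{\OO(1)}N$ samples and operations and an error bound in terms of the $\ell^1$ tail. They also treat supports generated by polynomials, and they ask whether structure can make randomized SFTs faster. We answer the corresponding question about samples for long blocks.

The closest earlier work is that of Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ}. For fixed accuracy, and up to doubly logarithmic factors, their adaptive algorithm uses
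\[
\bigl(nB+n\log(1+n)\log N\bigr)\log\mathrm{SNR}
\]
samples. It reduces the residual by a constant factor in each of $\log\mathrm{SNR}$ stages, and it draws new samples in each stage. This beats $nB\log N$ when the SNR is small, but the advantage disappears when $\mathrm{SNR}=N^{\Omega(1)}$. They also prove that nonadaptive algorithms need $\Omega(nB\log(N/(nB)))$ samples. For long blocks we remove the factor $\log\mathrm{SNR}$ and the doubly logarithmic factors, and we reduce the number of rounds to two. For short blocks and small SNR, the bound of \cite{CKSZ} remains better than ours.

\subsection{Notation and Setup}

Write $e(\theta)=e^{2\pi i\theta}$ and $\TT=\mathbb R/\ZZ$, and let $|\theta|_\TT$ be the distance from $\theta$ to the nearest integer. Logarithms have base two. The \emph{samples} of a coefficient vector $z\in\CC^L$ are the numbers
\[
f_z(t)=\sum_{\omega\in\ZZ_L}z_\omega e(\omega t/L),\qquad t\in\ZZ_L .
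\]
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. We obtain $z_S$ from $z$ by setting the entries outside $S$ to zero. For a matrix, the subscript restricts the rows. Put $\tail_s(z)=\min_{|S|\le s}\|z_{S^c}\|$, and recall that $\tail_s(z)\le\|z\|_1/\sqrt s$. For $x\in\CC^N$ let
\[
\Err_{n,B}(x)=\min\bigl\{\|x_{S^c}\|: S\subseteq\ZZ_N\text{ is a union of $n$ intervals of length $B$}\bigr\}.
\]

In one \emph{round}, an algorithm chooses a list of positions and then receives all the corresponding samples. The list may depend on earlier rounds. Runtimes count exact arithmetic operations, comparisons, and evaluations of elementary functions. Implied constants may depend on the fixed accuracy exponent $c$ below, and on nothing else.

\subsection{Results}

\begin{thm}\label{thm:main}
For every $c\ge1$ there is a constant $C$ with the following property. Let $N\ge C$ be a power of two, $B\ge\log^CN$, $nB\le N$, and $1/\log N\le\eps\le1$. For each fixed $x\in\CC^N$, with probability at least $4/5$, Algorithm~\ref{alg:block} returns a vector $\tilde x$ supported on $\OO(n/\eps)$ intervals of length $B$ such that
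\begin{equation}\label{eq:main}
\|x-\tilde x\|\le(1+\eps)\Err_{n,B}(x)+N^{-c}\|x\|.
\end{equation}
It takes $\OO(nB/\eps^2)$ samples in a first round and at most $n\log^CN$ samples in a second. Its runtime is $nB\log^{\OO(1)}N$.
\end{thm}

The algorithm needs no estimate of the noise level. The blocks may also have unequal lengths, since $n$ intervals of total length $k$ are covered by $2n$ intervals of length $\lceil k/n\rceil$. After enlarging this length if necessary, the theorem handles such spectra with $\OO((k+n\log^CN)/\eps^2)$ samples.

We derive Theorem~\ref{thm:main} from a result about many vectors with a common support, each of which can be sampled separately.

\begin{thm}\label{thm:joint}
For every $c\ge1$ there is a constant $C$ with the following property. Let $N\ge C$, let $L\le N$ be a power of two, and let $R\le N$, $\log^CN\le\kappa\le L$ and $1/\log N\le\eps\le1$. There is a two-round algorithm which takes $\OO(\kappa R/\eps^2)+\kappa\log^CN$ samples in total from the columns of $X\in\CC^{L\times R}$ and runs in $\kappa R\log^{\OO(1)}N$ time. For each fixed $X$, with probability at least $7/8$, its output $\widehat X$ has $\OO(\kappa/\eps)$ nonzero rows and satisfies
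\[
\|X-\widehat X\|\le(1+\eps)\min_{|S|\le\kappa}\|X_{S^c}\|+N^{-c}\|X\|.
\]
\end{thm}

For fixed $\eps$, the next statement shows that the sample count of Theorem~\ref{thm:main} is optimal, and that so is its number of rounds when $nB=o(N)$. Its second part is due to \cite{CKSZ}. We include a short proof because \eqref{eq:main} has an additive term.

\begin{prop}\label{prop:lower}
Let $N$ be a power of two, let $B$ exceed a suitable absolute constant, and let $nB\le N$. An algorithm which achieves \eqref{eq:main} with $\eps=c=1$ and probability $4/5$ for every $x$ needs $\Omega(nB)$ samples. If it uses one round, it needs $\Omega(nB\log(2N/(nB)))$ samples.
\end{prop}

The logarithmic exponents in our theorems are large and have not been optimized. We claim no runtime improvement over unstructured SFTs.

\subsection{Techniques and Overview}

We cut $f$ into short overlapping time windows. The local spectra of these windows share one support, of size $\kappa=n\log^{\OO(1)}N$. Time localization is also the starting point of \cite{CKSZ}. We can afford $\OO(\kappa)$ samples per window, which is too few to run a standard SFT in each.

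We therefore run a standard SFT on a small random fraction of the windows. The frequencies it misses have little energy outside a few windows each. Consequently, apart from polylogarithmically many \emph{crowded} windows, every local spectrum consists of a part with known support, a very sparse unknown part, and noise. Two tasks remain. We must decode the ordinary windows with $\OO(\kappa)$ samples each, whatever their SNR. We must also recognize the crowded windows that were decoded badly, so that the second round can revisit them.

Both tasks rest on a new estimator for the coefficients on a given set $U$. Like the estimator of \cite{Kap}, it uses a sequence of hashings of decreasing size and $\OO(|U|)$ samples in total. Its additional features are that it is linear and that its $\ell^1\to\ell^1$ norm is polylogarithmic. The norm bound holds for all inputs at once. We can therefore apply the estimator repeatedly, with the same samples, to vectors that depend on those samples. To build it, we show that filters of the minimal order of length can cancel nearby known frequencies exactly while remaining bounded.

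Standard tools are collected in \S\ref{sec:prelim}, and the estimator is constructed in \S\ref{sec:est}. Theorem~\ref{thm:joint} is proven in \S\ref{sec:joint}. Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} are proven in \S\ref{sec:block}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $N$ is sufficiently large, $\ell=\log N$, and $L\le N$ is a power of two. The letter $C$ denotes constants that may change from line to line. Put $\delta=N^{-c-C'}$ with $C'$ a large absolute constant. We call a term \emph{negligible relative to $z$} if its norm is at most $N^{\OO(1)}\delta\|z\|$, with an absolute exponent. We choose $C'$ so that all such terms below are at most $N^{-c-10}\|z\|$.

A trigonometric polynomial of degree $m$ can be evaluated at $u$ points in $\OO((m+u)\log^2(m+u))$ operations. By transposition, the samples of an explicitly given $u$-sparse vector on an arithmetic progression of length $m$ can be computed at the same cost \cite{BCS}. All our sample lists for a single vector are unions of $\ell^{\OO(1)}$ progressions. Known vectors can therefore be subtracted from the input quickly and without further samples.

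We will use the following \emph{selection rule} three times. Let $b_j\ge0$ and $|S|\le\kappa$, and let $J$ index the $\kappa+\lceil\kappa/\eps\rceil$ largest $b_j$, or all of them if there are fewer. Then
\begin{equation}\label{eq:select}
b_j^2\le\frac\eps\kappa\sum_{i\notin S}b_i^2\qquad\text{for all }j\notin J .
\end{equation}

For odd $\sigma\in\ZZ_L$ write $\theta_\omega=\sigma\omega/L\in\TT$. If $\sigma$ is uniform among the odd residues and $\omega\ne\omega'$, then $\sigma(\omega-\omega')$ is uniform among the odd multiples of some power of two. Hence, as in \cite{HIKP},
\begin{equation}\label{eq:coll}
\Pr\bigl[\,|\theta_\omega-\theta_{\omega'}|_\TT\le y\,\bigr]\le4y\qquad\text{for all }y>0 .
\end{equation}

Our basic filter is a discrete version of Ingham's construction \cite{Ing}. Set $\Gamma(y)=e^{1-\sqrt y/2}$, and fix $\Lambda=\OO(\ell^2)$ with $\Gamma(\Lambda)\le\delta$.

\begin{lem}\label{lem:window}
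For each integer $m\ge1$ there is a symmetric probability distribution $G_m$ on $\ZZ\cap[-m,m]$, computable in $\OO(m\log 2m)$ operations, such that $G_m\le2/m$ and $\widehat G_m(\theta):=\sum_tG_m(t)e(t\theta)$ satisfies $|\widehat G_m(\theta)|\le\Gamma(m|\theta|_\TT)$.
\end{lem}

\begin{proof}
Convolve the uniform distributions on $\ZZ\cap[-b_i,b_i]$, where $b_i=\lfloor m/(2i^2)\rfloor$ and $i\ge1$. The transform of the $i$-th factor has modulus at most $\min\{1,i^2/(m|\theta|_\TT)\}$. This is at most $1/e$ for $i\le\sqrt{m|\theta|_\TT}/2$, which gives the decay. The first factor gives $G_m\le2/m$. The runtime follows by using prefix sums and starting with the shortest factor.
\end{proof}

By \eqref{eq:coll} and integration by parts,
\begin{equation}\label{eq:env}
\EE_\sigma\,\Gamma\bigl(m|\theta_\omega-\theta_{\omega'}|_\TT\bigr)^2\le C/m\qquad(\omega\neq\omega').
\end{equation}
For $a\in\ZZ_L$ and $\phi\in\TT$, the samples of $z$ on one progression determine
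\begin{equation}\label{eq:Y}
Y_a(\phi):=\sum_tG_m(t)e(-t\phi)f_z(a+\sigma t)=\sum_\omega z_\omega e(a\omega/L)\widehat G_m(\theta_\omega-\phi).
\end{equation}
The terms on the right are orthogonal when $a$ is uniform.

We also need an unstructured SFT. The method is that of \cite{GMS,HIKP}, and we record it in the form required later.

\begin{lem}\label{lem:sft}
For $1\le s\le N^2$ there is a one-round algorithm $\SFT_s$ which uses $s\ell^{\OO(1)}$ samples and operations and returns a $2s$-sparse vector $\tilde z$. For each fixed $z\in\CC^L$, with probability at least $1-N^{-10}$,
\[
\|z-\tilde z\|\le4\tau\quad\text{and}\quad\|z-\tilde z\|_\infty\le3\tau/\sqrt s,\qquad\text{where }\tau=\tail_s(z)+N^2\delta\|z\|.
\]
\end{lem}

\begin{proof}
Let $m=\lceil C\Lambda s\rceil$ and fix $\omega$. Apply \eqref{eq:coll} to the $s$ largest entries of $z$, and \eqref{eq:env} to the others. With probability at least $0.99$ over $\sigma$, whenever $|\phi-\theta_\omega|_\TT\le1/(16m)$, the terms of \eqref{eq:Y} other than that of $\omega$ have mean square at most $10^{-6}\tau^2/s$ over $a$. For such $\phi$ we also have $\widehat G_m(\theta_\omega-\phi)\ge1/2$.

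Suppose that $\sigma$ has this property and that $|z_\omega|>\tau/\sqrt s$. Then $Y_{a+L/2^b}(\phi)/Y_a(\phi)$ is within $1/2$ of $e(\omega/2^b)$ with probability at least $0.9$. Given $\omega\bmod2^{b-1}$, the two possible values of $e(\omega/2^b)$ are antipodal. Majority votes over $\OO(\ell)$ values of $a$ thus determine all bits of $\omega$. Run this procedure for every $\phi\in\frac1{16m}\ZZ/\ZZ$ and for $\OO(\ell)$ values of $\sigma$. With probability at least $1-N^{-11}$, the resulting $\OO(m\ell)$ candidates include every $\omega$ with $|z_\omega|>\tau/\sqrt s$.

Estimate each candidate by the medians of the real and imaginary parts of $e(-a\omega/L)Y_a(\theta_\omega)$ over $\OO(\ell)$ new pairs $(\sigma,a)$. With the stated probability, this gives a vector within $\tau/\sqrt s$ of $z$ in $\ell^\infty$. Keep its $2s$ largest entries. The $(2s+1)$-st largest entry of $z$ has modulus at most $\tau/\sqrt s$, so $|z_\omega|\le3\tau/\sqrt s$ at every discarded position. Hence $\|z-\tilde z\|^2\le2\tau^2+9\tau^2+\tail_s(z)^2$.
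\end{proof}

\section{A Linear Estimator for Known Supports}\label{sec:est}

Lemma~\ref{lem:sft} separates frequencies by making the filter $\Lambda$ times longer than the sparsity. We cannot afford this factor. Instead, we place zeros of the filter at the nearby frequencies.

\subsection{Interpolating Filters}

Let $\mathcal P_H$ be the space of polynomials $q(\theta)=\sum_{h=0}^{H-1}q_he(h\theta)$, with $\|q\|^2=\sum_h|q_h|^2$. Note that $|q(\theta)|\le\sqrt H\|q\|$. The next lemma allows the points that are not isolated to form arbitrary clusters.

\begin{lem}\label{lem:notch}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $H\ge100$, and let $\Theta\subset\TT$ be finite. Call $\theta\in\Theta$ isolated if its distance from every other point of $\Theta$ exceeds $48/H$. For all but at most $|\Theta|/24$ of the isolated points $\theta$, there is a $q\in\mathcal P_H$ with
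\[
q(\theta)=1,\qquad q=0\text{ on }\Theta\setminus\{\theta\},\qquad\|q\|^2\le C_0/H .
\]
\end{lem}

\begin{proof}
Let $\mathcal Q\subseteq\mathcal P_H$ consist of the polynomials that vanish on all of $\Theta$, and put
\[
\Psi(\phi)=\max\{|q(\phi)|^2:q\in\mathcal Q,\ \|q\|\le1\}\le H .
\]
The function $\Psi$ is the sum of the squared moduli of an orthonormal basis of $\mathcal Q$. Thus $\int_\TT(H-\Psi)=H-\dim\mathcal Q\le|\Theta|$, and the set $\{\Psi<H/2\}$ has measure at most $2|\Theta|/H$. The arcs of radius $24/H$ about the isolated points are disjoint, so at most $|\Theta|/24$ of them lie inside this set.

Let $\theta$ be any other isolated point, and rotate so that $\theta=0$. There are $q\in\mathcal Q$ and $\phi$ with $|\phi|_\TT\le24/H$, $|q(\phi)|=1$ and $\|q\|^2\le2/H$. Substitute $e(\cdot)=1+w/H$ to obtain the algebraic polynomial
\[
g(w)=\sum_hq_h(1+w/H)^h .
\]
Then $|g(w)|\le\sqrt2e^{|w|}$ on $\CC$, and $|g(w_0)|=1$ for some $|w_0|\le48\pi$. By Jensen's formula centered at $w_0$, the number $d$ of zeros $w_1,\dots,w_d$ of $g$ in $|w|\le1$, counted with multiplicity, is bounded by an absolute constant. Divide them out:
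\[
g_1(w)=g(w)\Big/\prod_{i=1}^d(w-w_i).
\]
The other points of $\Theta$ correspond to values $|w|>1$, so they remain zeros of $g_1$. We have $|g_1|\le|g|$ for $|w|\ge2$, and hence $|g_1|\le\sqrt2e^2$ for $|w|\le2$ by the maximum principle. Also $|g_1(w_0)|\ge(48\pi+1)^{-d}$.

We claim that $|g_1(0)|$ is bounded below by an absolute constant. Otherwise Montel's theorem would give a sequence of such functions converging locally uniformly to an entire function that vanishes at $0$. The lower bound at $w_0$ shows that the limit is not identically zero. No function in the sequence has a zero in the unit disc, so this contradicts Hurwitz's theorem.

The points of $\TT$ with $|w|\le2$ have measure at most $1/H$. Viewed as an element of $\mathcal P_H$, the polynomial $g_1$ therefore has squared norm at most $(2+2e^4)/H$. So $g_1/g_1(0)$ has the required properties.
\end{proof}

\subsection{A Single Hashing}

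Let $H$ be the least power of two with $H\ge\max\{4\Lambda,100\}$, and let $m\le N^3$ be a multiple of $H$. Given $V\subseteq\ZZ_L$, draw an odd $\sigma$ and a shift $a$ independently and uniformly.

Cut $\TT$ into arcs $I$ of length $H/(4m)$, and let $3I$ be the union of $I$ and its two neighbors. Multiplication by $m/H$ is injective on $3I$. It multiplies the distance between a point of $I$ and a point of $3I$ by exactly $m/H$. Put
\[
\Theta_I=\{(m/H)\theta_\omega:\omega\in V,\ \theta_\omega\in3I\}.
\]
Call $\omega\in V$ \emph{separated} if $|\theta_\omega-\theta_{\omega'}|_\TT>48/m$ for all other $\omega'\in V$. If $\theta_\omega\in I$, then $(m/H)\theta_\omega$ is isolated in $\Theta_I$. Call a separated $\omega$ \emph{resolved} if a polynomial $q_\omega$ as in Lemma~\ref{lem:notch} exists for this point. No such polynomial exists if $|\Theta_I|>H$. Otherwise we decide its existence, and compute it, by solving a least norm problem in $H^{\OO(1)}$ operations.

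Let $V'$ be the set of resolved frequencies. For $\omega\in V'$ define the filter
\[
p_\omega(\theta)=\widehat G_m(\theta-\theta_\omega)\,q_\omega(m\theta/H),\qquad\text{so that}\qquad|p_\omega(\theta)|\le\sqrt{C_0}\,\Gamma(m|\theta-\theta_\omega|_\TT).
\]
Define a linear map $K$ by $(Kz)_\omega=0$ for $\omega\notin V'$, and for $\omega\in V'$ by
\begin{equation}\label{eq:K}
(Kz)_\omega=e(-a\omega/L)\sum_{h=0}^{H-1}q_{\omega,h}Y_{a+\sigma hm/H}(\theta_\omega)
=\sum_{\omega'}z_{\omega'}\,e\bigl(a(\omega'-\omega)/L\bigr)\,p_\omega(\theta_{\omega'}).
\end{equation}
Computing $Kz$ takes $(m+|V|)\ell^{\OO(1)}$ operations. It uses only the samples at $a+\sigma t$ with $-m\le t\le2m$, and these positions do not depend on $V$.

\begin{lem}\label{lem:level}
The map $K$ has the following properties.
\begin{enumerate}
\item[(i)] For all $z$, we have $\|Kz\|_1\le C\|z\|_1$ and $\|Kz\|^2\le\frac Cm\sum_{t=-m}^{2m}|f_z(a+\sigma t)|^2$.
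\item[(ii)] For all $z$ supported in $V$, the vector $Kz-z_{V'}$ is negligible relative to $z$.
\item[(iii)] For each fixed $z$ that vanishes on $V$, we have $\EE\|Kz\|^2\le C\frac{|V|}m\|z\|^2$.
\item[(iv)] $\Pr\bigl[|V\setminus V'|>|V|/4\bigr]\le C|V|/m$ and $\EE|V\setminus V'|\le2H|V|^2/m$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The points $\theta_\omega$ with $\omega\in V'$ are $1/m$-separated. The bound on $p_\omega$ thus gives $\sum_{\omega\in V'}|p_\omega(\theta)|\le C$ for every $\theta$, which is the first claim. For the second, the Cauchy--Schwarz inequality gives
\[
|(Kz)_\omega|^2\le\frac{C_0}H\sum_h|Y_{a+\sigma hm/H}(\theta_\omega)|^2 .
\]
The large sieve \cite{MV} states that $\sum_j|Y(\phi_j)|^2\le(3m+1)\int_\TT|Y|^2$ if the $\phi_j$ are $1/m$-separated and $Y$ has frequencies in $[-m,m]$. Apply this for each $h$, and use $G_m\le2/m$.

(ii) We have $p_\omega(\theta_\omega)=1$. Let $\theta_\omega\in I$ and $\omega'\in V\setminus\{\omega\}$. If $\theta_{\omega'}\in3I$, then $p_\omega(\theta_{\omega'})=0$. Otherwise $|\theta_{\omega'}-\theta_\omega|_\TT\ge\Lambda/m$, and so $|p_\omega(\theta_{\omega'})|\le\sqrt{C_0}\delta$.

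(iii) Neither $V'$ nor the filters depend on $a$. Average over $a$ using orthogonality. Then apply the bound on $p_\omega$ and \eqref{eq:env}.

(iv) By Lemma~\ref{lem:notch}, at most $\sum_I|\Theta_I|/24=|V|/8$ frequencies are separated but not resolved. By \eqref{eq:coll}, the expected number that are not separated is at most $192|V|^2/m$. Markov's inequality gives the first claim. If no other point lies within $H/(2m)$ of $\theta_\omega$, then $\omega$ is separated and $\Theta_I$ is a singleton, so $\omega$ is resolved. Now \eqref{eq:coll} gives the second claim.
\end{proof}

\subsection{Combining Hashings}

For a list $\T$ of positions, put $\|z\|_\T^2=|\T|^{-1}\sum_{t\in\T}|f_z(t)|^2$.

\begin{thm}\label{thm:est}
There is a number $D=\ell^{\OO(1)}$ with the following property. For $1\le u\le N^2$ and $\ell^{-2}\le\eps\le1$ there is a random list $\T$ of $\OO(u/\eps)+\ell^{\OO(1)}$ positions, each uniform in $\ZZ_L$. For every $U\subseteq\ZZ_L$ with $|U|\le u$ there is a linear map $M_U$, with values supported in $U$, which can be applied to $z$ in $u\ell^{\OO(1)}$ operations from the samples of $z$ on $\T$. It satisfies the following.
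\begin{enumerate}
\item[(a)] For all $z$, both $\|M_Uz\|_1$ and $\|z-M_Uz\|_1$ are at most $D\|z\|_1$.
\item[(b)] For all $z$, we have $\|M_Uz\|_1\le D\sqrt u\,\|z\|_\T$.
\item[(c)] For fixed $U$ and fixed $z$ vanishing on $U$, we have $\EE\|M_Uz\|^2\le\eps\|z\|^2$.
\item[(d)] For fixed $U$, with probability at least $0.99$, the vector $M_Uz-z$ is negligible relative to $z$ for all $z$ supported in $U$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T=\lceil C_1\log\ell\rceil$, and let $m_0$ be the least power of two with $m_0\ge\max\{C_1u/\eps,2^TH\}$, where $C_1$ is a large constant. For $0\le j<T$, draw an independent hashing of size $m_j=2^{-j}m_0$. Let $\T$ list all their sample positions.

Set $V_0=U$. Let $K_j$ be the map \eqref{eq:K} for hashing $j$ and the set $V_j$, and put $V_{j+1}=V_j\setminus V_j'$. Define
\[
M^{(0)}=0,\qquad M^{(j+1)}=M^{(j)}+K_j(\mathrm{Id}-M^{(j)}).
\]
Write $\alpha_j=|V_j|/m_j$ and $\alpha=u/m_0\le\eps/C_1$. Stop and set $M_U=0$ as soon as $\alpha_j>2^{-j}\alpha$, and also set $M_U=0$ if $V_T\ne\emptyset$. Otherwise set $M_U=M^{(T)}$.

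We have $\mathrm{Id}-M^{(T)}=(\mathrm{Id}-K_{T-1})\cdots(\mathrm{Id}-K_0)$. By Lemma~\ref{lem:level}(i), this map has $\ell^1\to\ell^1$ norm at most $C^T=\ell^{\OO(1)}$, which proves (a). The same lemma gives
\[
\|M^{(j+1)}z\|_1\le C\|M^{(j)}z\|_1+\sqrt u\,\|K_jz\|\le C\|M^{(j)}z\|_1+C\sqrt{2^Tu}\,\|z\|_\T ,
\]
which proves (b).

For (c), put $y_j=M^{(j)}z$. The vector $z-y_j$ vanishes on $V_j$ and is determined by the earlier hashings. Since $K_j$ takes values supported in $V_j$,
\[
\|z-y_{j+1}\|^2=\|z-y_j\|^2+\|K_j(z-y_j)\|^2 .
\]
As long as the process has not stopped, Lemma~\ref{lem:level}(iii) bounds the conditional expectation of this quantity by $(1+C2^{-j}\alpha)\|z-y_j\|^2$. As $\|z-y_j\|^2=\|z\|^2+\|y_j\|^2$, we obtain $\EE\|M_Uz\|^2\le(e^{2C\alpha}-1)\|z\|^2\le\eps\|z\|^2$.

For (d), Lemma~\ref{lem:level}(iv) and Markov's inequality show that, except with conditional probability $C\sqrt{\alpha_j}$,
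\[
\alpha_{j+1}\le\min\{\alpha_j/2,\ 4H\alpha_j^{3/2}\}.
\]
This holds for all $j$ except with probability $C\sqrt\alpha\le0.01$. In that case $\alpha_j\le(4H)^{-4}$ after $\OO(\log\ell)$ steps, and from then on $\alpha_{j+1}\le\alpha_j^{5/4}$. After $\OO(\log\ell)$ further steps, $\alpha_j<N^{-3}\le1/m_0$, so $V_j=\emptyset$. Hence $M_U=M^{(T)}$. By Lemma~\ref{lem:level}(ii), $\mathrm{Id}-K_j$ maps $z_{V_j}$ to $z_{V_{j+1}}$ plus a negligible vector. The later factors enlarge the $\ell^1$ norm of that vector by at most $C^T$. This proves (d).
\end{proof}

\section{Algorithm for Jointly Sparse Vectors}\label{sec:joint}

\subsection{Description of the Algorithm}

Fix $W=\ell^{\OO(1)}$ such that $\SFT_s$ takes at most $Ws$ samples and the list in Theorem~\ref{thm:est} has length at most $Cu/\eps+W$. Let $Q$ be the least power of two with $Q\ge\ell^8D^2W$. Let $X\in\CC^{L\times R}$ have columns $x_1,\dots,x_R$, where $R\le N$. For $Q^3\le\kappa\le L$ and $\ell^{-2}\le\eps\le1$, put
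\[
s_0=\lceil\kappa/\eps\rceil,\qquad s_1=\lfloor\kappa/Q^3\rfloor,\qquad s_2=\lfloor\kappa/Q^2\rfloor,\qquad s_3=\lfloor\kappa/Q\rfloor,\qquad u=2(\kappa+s_0).
\]
These choices give
\begin{equation}\label{eq:par}
D\sqrt{s_1/s_2}\le\eps/\ell,\qquad D\sqrt{s_2/s_3}\le\eps/\ell,\qquad D\sqrt{u/s_3}\le Q,\qquad\ell/\eps\le Q .
\end{equation}
Draw three independent lists $\T,\T',\T''$ from Theorem~\ref{thm:est} with parameters $u$ and $\eps$. Denote their maps by $M_U,M_U',M_U''$. The same three lists serve all columns, while every call to $\SFT$ uses new randomness.

\begin{algorithm}[ht]
\caption{Approximation of Jointly Sparse Vectors}\label{alg:joint}
\begin{algorithmic}[1]
\State Put each $r$ in a set $\mathcal R$ independently with probability $1/Q$. Return $0$ if $|\mathcal R|>100R/Q$.
\State Let $b_\omega^2=Q\sum_{r\in\mathcal R}|\SFT_{s_0}(x_r)_\omega|^2$, and let $J$ index the $\kappa+s_0$ largest $b_\omega$.\label{line:J}
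\For{$r=1,\dots,R$}
\State $w\gets0$
\For{$\lceil(c+2)\ell\rceil+1$ iterations}\label{line:loop}
\State $y\gets w+M_J(x_r-w)$
\State $\tilde x_r\gets y+\SFT_{s_2}(x_r-y)$
\State $w\gets$ a best $s_1$-sparse approximation of $(\tilde x_r)_{J^c}$
\EndFor
\State $\rho_r\gets\|x_r-\tilde x_r\|_{\T'}+\|\SFT_{s_3}(x_r-\tilde x_r)\|$\label{line:score}
\EndFor
\State \emph{Second round:} for the $\min\{R,Q^8\}$ columns with largest $\rho_r$, set $\tilde x_r\gets\SFT_{s_0}(x_r)$.\label{line:second}
\State Let $J'$ consist of $J$ and the $\kappa+s_0$ rows of $\widetilde X=(\tilde x_1,\dots,\tilde x_R)$ with largest norms.
\State \Return $\widehat X=M''_{J'}X$
\end{algorithmic}
\end{algorithm}

The inner loop is an iterative thresholding scheme in the spirit of \cite{NT}. Line~\ref{line:score} is a form of cross validation \cite{Ward}.

Only the sample positions in line~\ref{line:second} depend on $X$, so all other samples are requested in the first round. The three lists cost $\OO(\kappa/\eps^2)$ samples per column. The calls to $\SFT_{s_2}$ and $\SFT_{s_3}$ cost $\OO(\ell W\kappa/Q)=\OO(\kappa)$ samples per column. Line~\ref{line:J} costs $\OO(RWs_0/Q)=\OO(\kappa R)$ samples. Thus the first round takes $\OO(\kappa R/\eps^2)$ samples, and the second takes at most $Q^8Ws_0=\kappa\ell^{\OO(1)}$. All vectors are stored by their nonzero entries, and the runtime is $\kappa R\ell^{\OO(1)}$.

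\subsection{Results for Jointly Sparse Vectors}

Fix $X\ne0$ and a set $S$ of at most $\kappa$ rows. Put
\[
E=\|X_{S^c}\|+N^{-c-1}\|X\|,\qquad\nu_r^2=\|(x_r)_{S^c}\|^2+N^{-2c-2}\|X\|^2/R .
\]
Then $\sum_r\nu_r^2\le E^2$ and $\|X\|\le N^{c+2}\nu_r$. In particular, a term that is negligible relative to $X$ is at most $\eps\nu_r$.

The input of each call to $\SFT$ is independent of the randomness of that call. So all calls satisfy Lemma~\ref{lem:sft}, except with probability $0.01$. The set $J$ is independent of the three lists. So Theorem~\ref{thm:est}(d) holds for $M_J$ and for $M'_{S\cup J}$, except with probability $0.02$. The next three lemmas describe what happens outside these exceptional events. The map $M'_{S\cup J}$ appears only in the analysis.

\begin{lem}\label{lem:sparse}
Except with probability $0.02$, there is a set $\Omega\subseteq(S\setminus J)\times\{1,\dots,R\}$ with $|\Omega|\le CQ\kappa$ such that the entries of $X_{S\setminus J}$ outside $\Omega$ have squared norm at most $C\eps E^2$. The set $\Omega$ is determined by $X$, $S$ and $J$.
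\end{lem}

\begin{proof}
With probability at least $0.99$ we have $Q\sum_{r\in\mathcal R}\nu_r^2\le100E^2$. In line~\ref{line:J}, column $r$ is approximated within $C\nu_r$ in $\ell^2$ and within $C\nu_r\sqrt{\eps/\kappa}$ in $\ell^\infty$. The first bound gives $\sum_{\omega\notin S}b_\omega^2\le CE^2$. The second bound and \eqref{eq:select} then give, for a constant $C_2$,
\begin{equation}\label{eq:miss}
Q\sum_{r\in\mathcal R}|X_{\omega r}|^2\le\mu:=C_2\eps E^2/\kappa\qquad\text{for all }\omega\notin J .
\end{equation}

Define the nonrandom numbers $a_{\omega r}=\min\{1,Q|X_{\omega r}|^2/\mu\}$ and $A_\omega=\sum_ra_{\omega r}$. Let $\mathcal E_\omega$ be the event $\sum_{r\in\mathcal R}a_{\omega r}\le1$. Since $1-e^{-a}\ge a/2$ on $[0,1]$,
\[
\Pr[\mathcal E_\omega]\le e\prod_r\Bigl(1-\frac{1-e^{-a_{\omega r}}}Q\Bigr)\le\exp\Bigl(1-\frac{A_\omega}{2Q}\Bigr).
\]
Hence $A_\omega\Pr[\mathcal E_\omega]\le2Q$. With probability at least $0.99$, therefore, $\sum_{\omega\in S}A_\omega\mathbf 1_{\mathcal E_\omega}\le200Q\kappa$. By \eqref{eq:miss}, the event $\mathcal E_\omega$ occurs for every $\omega\notin J$, so $\sum_{\omega\in S\setminus J}A_\omega\le200Q\kappa$.

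Let $\Omega$ consist of the pairs $(\omega,r)$ with $\omega\in S\setminus J$ and $a_{\omega r}=1$. There are at most $200Q\kappa$ of them, and the remaining entries have squared norm at most $200\kappa\mu$.
\end{proof}

Let $\Omega_r=\{\omega:(\omega,r)\in\Omega\}$, and call column $r$ \emph{crowded} if $|\Omega_r|>s_1$. There are at most $CQ^4$ crowded columns. Write
\[
x_r=(x_r)_J+v_r+\eta_r,\qquad v_r=(x_r)_{\Omega_r},\qquad\beta_r=\|\eta_r\|+\|M_J\eta_r\|+\nu_r .
\]
The vectors $\eta_r$ vanish on $J$, are independent of $\T$, and satisfy $\sum_r\|\eta_r\|^2\le CE^2$. By Theorem~\ref{thm:est}(c), except with probability $0.01$,
\begin{equation}\label{eq:beta}
\sum_r\beta_r^2\le CE^2 .
\end{equation}
Let $z_r=x_r-\tilde x_r$ be the error in line~\ref{line:score}, that is, before the second round.

\begin{lem}\label{lem:ordinary}
If column $r$ is not crowded, then $\|z_r\|^2\le C\beta_r^2$ and $\|(z_r)_{\Omega_r}\|^2\le C\eps\beta_r^2$.
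\end{lem}

\begin{proof}
We drop the index $r$. Consider an iteration that starts with $w$, and let $d=\|v-w\|$. Then
\[
x-y=(\mathrm{Id}-M_J)x_J+(\mathrm{Id}-M_J)\eta+(\mathrm{Id}-M_J)(v-w).
\]
The first term is negligible, so the first two terms together have norm at most $\beta$. The vector $v-w$ is $2s_1$-sparse. By Theorem~\ref{thm:est}(a), the third term has $\ell^1$ norm at most $D\sqrt{2s_1}\,d$, even though $w$ depends on $\T$. The quantity $\tau$ of Lemma~\ref{lem:sft} for the input $x-y$ thus satisfies
\[
\tau\le2\beta+2D\sqrt{2s_1/s_2}\,d\le2\beta+3d/\ell .
\]
We obtain $\|x-\tilde x\|\le4\tau$. The next iterate $w'$ is at least as close to $\tilde x_{J^c}$ as the $s_1$-sparse vector $v$ is. Hence
\[
\|v-w'\|\le2\|v-\tilde x_{J^c}\|\le8\tau+2\|\eta\|\le18\beta+d/2 .
\]
Initially $d\le\|X\|\le N^{c+2}\beta$. In the last iteration, therefore, $d\le C\beta$ and $\tau\le C\beta$. This gives $\|z\|\le C\beta$ and $\|z\|_\infty\le C\beta/\sqrt{s_2}$. The second claim follows because $|\Omega_r|\le s_1\le\eps s_2$.
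\end{proof}

On a crowded column the iteration may fail completely. The next lemma shows that the score then reveals the failure.

\begin{lem}\label{lem:cert}
Let $U=S\cup J$ and $\zeta_r=\|M'_U(x_r)_{U^c}\|$. For every column $r$,
\[
\|z_r\|^2\le C\bigl(\nu_r^2+\zeta_r^2+Q^3\rho_r^2\bigr)\qquad\text{and}\qquad\|(z_r)_U\|^2\le C\bigl(\eps\nu_r^2+\zeta_r^2+Q^3\rho_r^2\bigr).
\]
\end{lem}

\begin{proof}
We drop the index $r$. The vector $g=\tilde x_{U^c}$ has a support $F$ of size at most $s_1+2s_2\le3s_2$. We have $z=z_U+x_{U^c}-g$ and $\|g\|\le\|z\|+\nu$. Applying $M'_U$ and using Theorem~\ref{thm:est}(d), we get
\[
z_U=p-h,\qquad\text{where }p=M_U'z+M'_Ug\quad\text{and}\quad\|h\|\le\zeta+\|z\|/N .
\]
By parts (a) and (b) of that theorem,
\[
\|p\|_1\le D\sqrt u\,\rho+D\sqrt{3s_2}\,(\|z\|+\nu).
\]
The call to $\SFT_{s_3}$ in line~\ref{line:score} provides a decomposition $z=z'+z''$ with $\|z'\|\le\rho$ and $\|z''\|_\infty\le C\|z\|/\sqrt{s_3}$. As $p$ is supported in $U$,
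\[
\|z_U\|^2=\langle z,p\rangle-\langle z_U,h\rangle\le\rho\,(\|z_U\|+\|h\|)+\|z''\|_\infty\|p\|_1+\|z_U\|\|h\| .
\]
By \eqref{eq:par},
\[
\|z''\|_\infty\|p\|_1\le CQ\rho\|z\|+C\frac\eps\ell\|z\|(\|z\|+\nu)\le CQ^3\rho^2+C\frac\eps\ell(\|z\|^2+\nu^2).
\]
It follows that
\begin{equation}\label{eq:zU}
\|z_U\|^2\le C\Bigl(\zeta^2+Q^3\rho^2+\frac\eps\ell(\|z\|^2+\nu^2)\Bigr).
\end{equation}
The same decomposition gives $\|z_F\|\le\rho+C\sqrt{s_2/s_3}\,\|z\|\le\rho+C\|z\|/\ell$. Outside $U\cup F$ the vectors $z$ and $x$ agree, so $\|z\|^2\le\|z_U\|^2+\|z_F\|^2+\nu^2$. For large $N$, the multiples of $\|z\|^2$ on the right can be absorbed on the left. This proves the first inequality. Substituting it into \eqref{eq:zU} proves the second.
\end{proof}

\begin{thm}\label{thm:jointfull}
Let $Q^3\le\kappa\le L$, $R\le N$ and $\ell^{-2}\le\eps\le1$. For fixed $X$ and $S$ with $|S|\le\kappa$, with probability at least $7/8$, the output of Algorithm~\ref{alg:joint} satisfies
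\[
\|X-\widehat X\|^2\le(1+C\eps)E^2\qquad\text{and}\qquad\|(X-\widehat X)_S\|^2\le C\eps E^2 .
\]
\end{thm}

\begin{proof}
The list $\T'$ is independent of $J$ and of all $z_r$. Averaging over it gives $\EE\|z_r\|_{\T'}^2=\|z_r\|^2$ and $\EE\zeta_r^2\le\eps\nu_r^2$. Also $\|\SFT_{s_3}(z_r)\|\le C\|z_r\|$. By Lemma~\ref{lem:ordinary} and \eqref{eq:beta}, except with probability $0.02$,
\[
\sum_{r\text{ not crowded}}\rho_r^2\le CE^2\qquad\text{and}\qquad\sum_r\zeta_r^2\le C\eps E^2 .
\]
If some column is not revisited in the second round, then at least $Q^8/2$ of the revisited columns are not crowded. Every column that is not revisited therefore has $\rho_r^2\le CE^2/Q^8$. Summing over the at most $CQ^4$ crowded columns that are not revisited gives $\sum Q^3\rho_r^2\le CE^2/Q\le C\eps E^2$.

We apply Lemma~\ref{lem:cert} to these columns, and Lemma~\ref{lem:ordinary} to the other columns that are not revisited. A revisited column has squared error at most $C\nu_r^2$ in total and at most $C\eps\nu_r^2$ on $S$, by Lemma~\ref{lem:sft}. Altogether,
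\[
\|X-\widetilde X\|^2\le CE^2\qquad\text{and}\qquad\sum_{(\omega,r)\in\Omega}|X_{\omega r}-\widetilde X_{\omega r}|^2\le C\eps E^2 .
\]
The first bound gives $\|\widetilde X_{S^c}\|\le CE$, and then \eqref{eq:select} gives $\|\widetilde X_{S\setminus J'}\|^2\le C\eps E^2$. Combining this with the second bound and Lemma~\ref{lem:sparse}, we find that
\[
\|X_{S\setminus J'}\|^2\le C\eps E^2,\qquad\text{and hence}\qquad\|X_{(J')^c}\|^2\le(1+C\eps)E^2 .
\]
The list $\T''$ is independent of $J'$. By Theorem~\ref{thm:est}(c) and (d), we have $\|\widehat X-X_{J'}\|^2\le C\eps E^2$, except with probability $0.02$. Both assertions follow. The exceptional probabilities, including $0.01$ for the first line of the algorithm, sum to $0.11$.
\end{proof}

Theorem~\ref{thm:joint} follows by choosing an optimal $S$ and dividing $\eps$ by a constant.

\section{Algorithm for Block Frequency Sparse Functions}\label{sec:block}

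\subsection{Reduction to Jointly Sparse Vectors}

Round $B$ up to a power of two. If $6nB>N$, we read all samples and use the FFT. Otherwise put
\[
\lambda=Q^3,\qquad R=B/\lambda,\qquad h=N/R,\qquad L=8h,\qquad\kappa=48n\lambda .
\]
The hypothesis on $B$ ensures that $R\ge8$. Thus $Q^3\le\kappa\le L\le N$ and $\kappa R=48nB$.

Let $p=\lceil\log(1/\delta)\rceil\le\lambda$, and let $G$ be the $p$-fold convolution of the uniform distribution on $\ZZ\cap[-h/p,h/p]$. Each factor has a transform of modulus at most $p/(2h|\theta|_\TT)$. Hence $|\widehat G(\theta)|\le\delta$ for $|\theta|_\TT\ge B/N=\lambda/h$. Define two windows on $\ZZ$ by
\[
g=\mathbf 1_{[0,h)}*G,\qquad g'=\mathbf 1_{[-2h,3h)}*G .
\]
Both take values in $[0,1]$ and are supported in $[-3h,4h)$. Moreover,
\[
gg'=g,\qquad\sum_{r\in\ZZ}g(t-rh)=1,\qquad\sum_{r\in\ZZ}g'(t-rh)=5 .
\]
By inclusion--exclusion, each value of $g$ is a combination of $\OO(p)$ binomial coefficients, so it can be computed in $\ell^{\OO(1)}$ operations.

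For $x\in\CC^N$ define the $L\times R$ matrix
\[
(\mathcal Wx)_{jr}=\frac1{\sqrt{NL}}\sum_{t\in\ZZ}g(t-rh)f_x(t)e(-jt/L),
\]
and define $\mathcal W'x$ in the same way with $g'$. The windows are shorter than $L$, so a sample of a column of $\mathcal Wx$ is a known multiple of a single sample of $x$. Parseval's identity on $\ZZ_L$ gives
\begin{equation}\label{eq:frame}
\|\mathcal Wx\|\le\|x\|,\qquad\|\mathcal W'x\|\le\sqrt5\,\|x\|,\qquad\langle\mathcal Wx,\mathcal W'y\rangle=\langle x,y\rangle .
\end{equation}

Cut $\TT$ into the \emph{bands} $[iB/N,(i+1)B/N)$. Assign frequency $\omega$ to the band containing $\omega/N$, and row $j$ to the band containing $j/L$. Each band has $B$ frequencies and $8\lambda$ rows. A set $\mathcal A$ of bands, used as a subscript, denotes the corresponding frequencies or rows. Let $\mathcal A^+$ consist of the bands in $\mathcal A$ and their neighbors.

The coefficient of $x_\omega$ in $(\mathcal Wx)_{jr}$ has modulus $|\widehat g(\omega/N-j/L)|/\sqrt{NL}$. This is at most $\delta$ when $|\omega/N-j/L|_\TT\ge B/N$, and the same holds for $g'$. Consequently, for every $\mathcal A$,
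\begin{equation}\label{eq:band}
(\mathcal Wx_{\mathcal A})_{(\mathcal A^+)^c}\quad\text{and}\quad(\mathcal W'x_{\mathcal A})_{(\mathcal A^+)^c}\quad\text{are negligible relative to }x .
\end{equation}

\begin{algorithm}[ht]
\caption{Two-Round Approximation of Block Frequency Sparse Functions}\label{alg:block}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:joint} on $X=\mathcal Wx$ with parameters $\kappa$ and $\eps$, obtaining $\widehat X$.
\State Let $\mathcal J$ be the $6n+\lceil6n/\eps\rceil$ bands on which $\widehat X$ has the largest norms.
\State Let $U\subseteq\ZZ_N$ be the set of frequencies in $\mathcal J^+$.
\State \Return $\tilde x=M_Ux$, using a new list from Theorem~\ref{thm:est} for length $N$, accuracy $\eps$ and $u=3B(6n+\lceil6n/\eps\rceil)$. These samples are requested in the first round.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
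The bounds on samples and runtime follow from $\kappa R=48nB$ and $\kappa=n\ell^{\OO(1)}$. The last step adds $\OO(nB/\eps^2)$ samples, whose positions do not depend on $U$.

Choose a set $\mathcal A$ of at most $2n$ bands with $\|x_{\mathcal A^c}\|\le\Err_{n,B}(x)$. Let $S$ be the set of rows in $\mathcal A^+$, so that $|S|\le\kappa$. By \eqref{eq:frame} and \eqref{eq:band}, the quantity $E$ of Theorem~\ref{thm:jointfull} satisfies
\[
E\le\Err_{n,B}(x)+2N^{-c-1}\|x\| .
\]
With probability at least $7/8$, that theorem gives $\|\widehat X_{S^c}\|\le CE$ and $\|(X-\widehat X)_S\|^2\le C\eps E^2$. Apply \eqref{eq:select} to the norms of $\widehat X$ on the bands, with $6n$ in place of $\kappa$. We obtain
\[
\|X_{\mathcal A^+\setminus\mathcal J}\|^2\le C\eps E^2 .
\]

Let $\mathcal B=\mathcal A\setminus\mathcal J^+$ be the set of missed bands. Then $\mathcal B^+\subseteq\mathcal A^+\setminus\mathcal J$. By \eqref{eq:frame}, and by \eqref{eq:band} applied to $x_{\mathcal B}$,
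\[
\|x_{\mathcal B}\|^2=\langle X,\mathcal W'x_{\mathcal B}\rangle\le\bigl(\sqrt5\,\|X_{\mathcal B^+}\|+N^{-c-10}\|x\|\bigr)\|x_{\mathcal B}\| .
\]
It follows that
\[
\|x_{U^c}\|^2\le\|x_{\mathcal A^c}\|^2+\|x_{\mathcal B}\|^2\le(1+C\eps)\Err_{n,B}(x)^2+CN^{-2c-2}\|x\|^2 .
\]
The last list is independent of $U$. By Theorem~\ref{thm:est}(c) and (d), except with probability $0.02$,
\[
\|x-\tilde x\|^2=\|x_{U^c}\|^2+\|x_U-M_Ux\|^2\le(1+C\eps)\|x_{U^c}\|^2+N^{-2c-2}\|x\|^2 .
\]
Running the algorithm with $\eps$ divided by a suitable constant yields \eqref{eq:main}. The success probability is at least $7/8-0.02>4/5$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $x$ be a standard complex Gaussian vector on a fixed interval of $nB$ frequencies. Conditioned on any $nB/2$ adaptively chosen samples, its component in some subspace of dimension at least $nB/2$ is still standard Gaussian. With high probability the error is then at least a constant multiple of $\|x\|$. This proves the first claim.

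Now consider a one-round algorithm with $m$ samples. Fix a small absolute constant $\alpha>0$ and a power of two $b\in(\alpha B/2,\alpha B]$. Put $L=N/b$, and fix $n$ disjoint subsets of $\ZZ_L$ of size $d=\lfloor L/n\rfloor\ge N/(2\alpha nB)$. Let $a\in\CC^L$ have one entry $\pm1$ in each subset, with independent uniform positions and signs. Let $\xi\in\CC^L$ have independent complex Gaussian entries of variance $\alpha n/L$.

For $0\le r<b$ and $z\in\CC^L$, let $\iota_rz\in\CC^N$ be the vector whose samples equal $\sqrt b\,f_z(t)$ for $rL\le t<(r+1)L$ and vanish elsewhere. Each $\iota_r$ is an isometry. The input is $x=\iota_r(a+\xi)$ with $r$ uniform.

The image under $\iota_r$ of the $j$-th unit vector has entries of modulus at most $\sqrt b/(2\Delta)$ at cyclic distance $\Delta$ from $jb$. Its squared norm outside a centered interval of length $B$ is thus $\OO(\alpha)$. Averaging over the signs gives $\EE\Err_{n,B}(x)^2=\OO(\alpha n)$. For small $\alpha$, therefore, $\|\iota_r^*\tilde x-a\|^2\le n/100$ with probability at least $3/4$. In that event, the largest entry of $\iota_r^*\tilde x$ marks the correct position in at least $98\%$ of the subsets. The positions are independent. By Fano's inequality, given $r$ and the algorithm's random choices, the samples carry at least $n(0.7\log d-1)$ bits of information about $a$.

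On the other hand, the values $f_\xi(t)$ for $t\in\ZZ_L$ are independent Gaussians of variance $\alpha n$, and $\EE|f_a(t)|^2=n$. By the capacity bound for Gaussian channels, each sample inside the $r$-th interval contributes at most $\log(1+1/\alpha)$ bits. The other samples contribute none. The sample positions do not depend on $r$, so on average only $m/b$ of them lie in this interval. Hence $m=\Omega(bn\log d)$, which is the second claim.
\end{proof}

\section{Conclusion}

For power-of-two bandwidths and blocks of length at least $\log^CN$, stable recovery of a block frequency sparse function takes $\Theta(nB)$ samples at fixed accuracy, up to a polynomially small additive error. Two rounds suffice, and the feedback between them is a list of polylogarithmically many time windows.

Three questions remain. The first is whether $\OO(nB+n\log N)$ samples suffice for every block length. The second is whether the runtime can be lowered to $\OO(nB\log(nB))$ for long blocks, the cost of one dense FFT of length $nB$. The third concerns the polynomially generated supports of \cite{BZI}. Our windows are adapted to intervals of frequencies, and the method does not cover unions of arithmetic progressions with different unknown steps.

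\end{document}
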